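\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{model}{Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\textbf{Multi-reference alignment with homogeneous random diffeomorphisms: recovering regular signals from two moments}}
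\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a compactly supported signal from $M$ copies, each deformed by a random diffeomorphism and corrupted by white noise of level $\sigma\ge1$. The law of the diffeomorphism is unknown and nonparametric. We assume that its displacement and derivative are bounded, and that the displacement has the same distribution at every point. In dimensions one to three, we prove that the pointwise mean and variance determine, up to translation, every \emph{regular} signal among regular signals. These are the signals with $s\ge30$ bounded derivatives on a uniformly convex domain which are positive just inside the boundary and vanish there to exactly first order. The minimax $\Lb^2$ error over this class is $\log^{-s}(e+M/\sigma^4)$, up to constants when $M$ is polynomial in $\sigma$, and up to a power of an iterated logarithm in general. A fixed accuracy therefore requires order $\sigma^4$ samples, as in the problem with aperiodic translations alone. The same bounds hold for tomographic projections of a deformed volume along known, uniformly random directions. We also prove that $M/\sigma^4\to\infty$ suffices for a Baire generic $\Cb^1$ signal on any bounded open set, in any dimension.

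\medskip\noindent
Multi-reference alignment, random diffeomorphisms, method of moments, blind deconvolution, minimax estimation
\end{abstract}

\section{Introduction}

Multi-reference alignment (MRA) asks for a hidden signal to be reconstructed from many noisy copies, each moved by an unobserved transformation. Its basic form uses translations.

\begin{model}[Classic MRA]\label{mod:classic}
A real, compactly supported signal $f$ on $\R^d$ is observed through
\[
y_j(x)=f(x-t_j)+\varepsilon_j(x),\qquad 1\le j\le M,
\]
where the $t_j$ are independent copies of a bounded random vector and the $\varepsilon_j$ are independent white noise processes of variance $\sigma^2$.
\end{model}

Model \ref{mod:classic} and its cyclic analogue serve as prototypes for cryo-electron microscopy (cryo-EM). When $\sigma$ is large the translations cannot be estimated one at a time, and the sample complexity is governed by the number of moments needed to identify $f$ \cite{BNR,BBE}. For generic signals, uniform cyclic shifts call for three moments and order $\sigma^6$ samples \cite{Bispec,Perry}, while aperiodic shifts call for two moments and order $\sigma^4$ samples \cite{Abbe}. Al-Ghattas, Little, Sanz-Alonso and Sweeney \cite{ALSS} carried the two-moment result to Model \ref{mod:classic} by means of Kotlarski's formula.

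Molecules, however, are flexible. For this reason Hirn and Little \cite{HL} proposed the observations $f(\zeta_j(x-t_j))+\varepsilon_j(x)$, with $\zeta_j$ a random diffeomorphism. They analyzed the case of one-dimensional dilations and reduced the bias of the power spectrum using wavelet invariants. Among the problems they left open are general diffeomorphisms, recovery of the whole signal, higher dimensions and tomographic projection. For uniformly distributed dilations, later work removed the bias of the power spectrum \cite{HL2} and of the bispectrum \cite{YLH}. These methods use a deformation with one parameter, together with its moments or the form of its law. A general diffeomorphism has infinitely many parameters, and its law is usually unknown.

This article treats diffeomorphisms of unknown law under one structural assumption, \emph{homogeneity}: the displacement $x-\zeta(x)$ has the same distribution $\mu$ at every point $x$. We also assume that the displacement and the derivative of $\zeta$ are bounded. Every bounded stationary deformation field composed with an independent bounded translation is homogeneous. Our starting point is that the pointwise first and second moments of the deformed signal are $f*\mu$ and $f^2*\mu$, with the \emph{same} unknown blur $\mu$. These statistics are not translation invariant, but the rest of the deformation law does not enter them.

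The main results concern the regular signals of Definition \ref{def:regular}, in dimension $d\le3$. Such a signal has $s\ge30$ derivatives on an unknown uniformly convex domain, and rises linearly from zero at the boundary. In the interior it may oscillate and change sign, and its Fourier transform may vanish.
\begin{itemize}
\item[(i)] The two moments determine every regular signal within this class, up to translation, whatever $\mu$ is (Theorem \ref{thm:ident}).
\item[(ii)] For $\sigma\ge1$, accuracy $\delta$ in $\Lb^2$ is attained with $\sigma^4\exp(C\delta^{-1/s})$ samples, uniformly over the deformation law. For small $\delta$ and high noise this is optimal apart from the value of $C$ (Theorem \ref{thm:main}, Corollary \ref{cor:complexity}). The rate is polynomial in $\sigma^4/M$ when $\widehat\mu$ satisfies a polynomial lower bound.
\item[(iii)] For $d=3$, the same bounds hold when each deformed volume is seen through a single noisy projection along a known, uniformly random direction.
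\end{itemize}
Outside the regular class, we show that $M/\sigma^4\to\infty$ suffices for a Baire generic $\Cb^1$ signal on an arbitrary bounded open set, in every dimension (Theorem \ref{thm:generic}). To our knowledge, no sample complexity polynomial in $\sigma$ was previously known for MRA with an infinite-dimensional deformation of unknown law. A global random dilation is not homogeneous, so our model and the dilation model of \cite{HL} are different special cases of the diffeomorphism problem.

\subsection{Notation}

The closed ball of radius $r$ about the origin of $\R^d$ is $\Bb_r$, and $\theta$ always denotes a real unit vector. For a compactly supported function or measure $u$, the Laplace and Fourier transforms are
\[
\La[u](\xi)=\int u(x)e^{\xi\cdot x}\,dx\quad(\xi\in\C^d),\qquad \widehat u(\omega)=\La[u](-i\omega).
\]
Powers $f^k$ are pointwise. Errors are measured by $\dist(f,g)=\inf_t\|f-g(\cdot-t)\|_2$. We put $\gamma=(d-1)/2$. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, constants depend only on $d$ and on the parameters $s,B$ below.

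\section{MRA models and pointwise moments}

Section \ref{sec:models} specifies the data models. Section \ref{sec:moments} introduces the two moments and proves that they identify regular signals.

\subsection{MRA data models}\label{sec:models}

Fix a constant $B\ge2$.

\begin{model}[Noisy diffeomorphism MRA]\label{mod:diff}
A real Lipschitz signal $f$ supported in $\Bb_1$ is observed through
\[
y_j(x)=f(\zeta_j(x))+\varepsilon_j(x),\qquad x\in\Bb_4,\quad 1\le j\le M,
\]
where:
\begin{itemize}
\item[(i)] the $\zeta_j$ are independent copies of a random $\Cb^1$ diffeomorphism $\zeta$ of $\R^d$, of unknown law, with $|x-\zeta(x)|\le2$ and $\|D\zeta(x)\|\le B$ for all $x$;
\item[(ii)] the law $\mu$ of $x-\zeta(x)$ does not depend on $x$;
\item[(iii)] the $\varepsilon_j$ are independent Gaussian white noise processes of known variance $\sigma^2\ge1$, independent of the $\zeta_j$.
\end{itemize}
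\end{model}

\begin{remark}
Translations are included in $\zeta$. Indeed, if $\zeta$ satisfies (ii) and $t$ is independent of $\zeta$, then $x\mapsto\zeta(x-t)$ also satisfies (ii). Some assumption of this kind is needed: for a fixed diffeomorphism $\chi$, the pairs $(f,\zeta)$ and $(f\circ\chi,\chi^{-1}\circ\zeta)$ produce the same data.
\end{remark}

For $d=3$ let $\Pi_\theta u(x)=\int u(x+t\theta)\,dt$, $x\in\theta^\perp$, be the projection along $\theta$.

\begin{model}[Tomographic diffeomorphism MRA]\label{mod:tomo}
Let $d=3$, with $f,\zeta_j,\sigma$ as in Model \ref{mod:diff}. Directions $\theta_j$ are drawn uniformly from the sphere, independently of each other and of the $\zeta_j$. One observes $\theta_j$ and
\[
y_j(x)=\Pi_{\theta_j}(f\circ\zeta_j)(x)+\varepsilon_j(x),\qquad x\in\theta_j^\perp\cap\Bb_4,
\]
where the $\varepsilon_j$ are independent planar white noise processes of variance $\sigma^2$.
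\end{model}

\subsection{Pointwise moments}\label{sec:moments}

\subsubsection{Motivation and related work}

Homogeneity gives
\begin{equation}\label{eq:moments}
m_k(x):=\E\,f(\zeta(x))^k=(f^k*\mu)(x),\qquad k=1,2.
\end{equation}
To compare $(f,\mu)$ with another pair $(g,\nu)$, define
\[
W_{f,g}=f^2*g-f*g^2.
\]
Then
\begin{equation}\label{eq:cross}
W_{f,g}*\mu=(f^2*\mu-g^2*\nu)*g-(f*\mu-g*\nu)*g^2 .
\end{equation}
The question is therefore whether a small $W_{f,g}$ forces $g$ to be close to a translate of $f$.

Both ingredients have precedents. That timing jitter blurs the mean of a waveform is classical \cite{Gans}. Identity \eqref{eq:moments} also describes regression with Berkson errors. There, Wang \cite{Wang} fits the first two conditional moments, with parametric $f$ and $\mu$ and with identifiability as a hypothesis, and Schennach \cite{Schennach} obtains nonparametric identification from an additional instrument. Eliminating a common factor as in \eqref{eq:cross} is the cross-relation method of multichannel blind deconvolution \cite{XLTK}.

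That method requires channels whose transforms have no common zeros. For $f$ and $f^2$ this can fail, and so can uniqueness. For instance, $W_{f,g}=0$ when $f=u+u(\cdot-a)$ and $g=u+u(\cdot-a')$ each consist of two disjoint copies of a bump $u$. For regular signals we allow common zeros, and use the nonlinear relation between the two channels to remove the ambiguity they create.

\subsubsection{Regular signals}

\begin{definition}[Regular signals]\label{def:regular}
Let $d\le3$ and let $s\ge30$ be an integer. The class $\Fc=\Fc(s,B)$ consists of the functions $f=F\ind_\Omega$ such that:
\begin{itemize}
\item[(i)] $\Omega\subset\Bb_1$ is compact and convex, and contains a ball of radius $1/B$;
\item[(ii)] $F:\R^d\to\R$ and its weak derivatives up to order $s$ are bounded by $B$;
\item[(iii)] at every $x\in\partial\Omega$ we have $F(x)=0$, the vector $-\nabla F(x)$ is an outer normal of length at least $1/B$, and $v^T\nabla^2F(x)v\le-|v|^2/B$ for all $v\perp\nabla F(x)$.
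\end{itemize}
\end{definition}

\begin{remark}
If $\phi\in\Cb^s(\R^d)$ is positive on the unit sphere, then $(1-|x|^2)_+\phi(x)$ is regular for some $B$. Such signals are uniformly dense in the continuous functions supported in $\Bb_1$. The threshold $30$ has not been optimized.
\end{remark}

Regular signals are uniformly Lipschitz. By the Arzel\`a--Ascoli and Blaschke selection theorems, every sequence in $\Fc$ has a subsequence along which $F$ converges locally in $\Cb^{s-1}$ and $\Omega$ converges in the Hausdorff metric, and the limit lies in $\Fc$.

Let $H(\xi)=\max_{x\in\Omega}\xi\cdot x$ be the support function, $w(\theta)=H(\theta)+H(-\theta)$ the width, and $x_\theta$ the boundary point with outer normal $\theta$. Define the boundary slope, the second fundamental form and the Gauss curvature by
\[
p(\theta)=|\nabla F(x_\theta)|,\qquad S_\theta=-p(\theta)^{-1}\nabla^2F(x_\theta)\big|_{\theta^\perp},\qquad \kappa(\theta)=\det S_\theta,
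\]
with $\kappa=1$ when $d=1$. The function $H$ is $\Cb^2$ away from the origin, and $\nabla^2H(\theta)|_{\theta^\perp}=S_\theta^{-1}$. Finally put $E_\theta(z)=\max_{x\in\Omega}|e^{z\theta\cdot x}|$ for $z\in\C$.

\begin{theorem}\label{thm:ident}
Let $f,g\in\Fc$. If $W_{f,g}=0$, then $g$ is a translate of $f$. In particular, this holds if $f*\mu=g*\nu$ and $f^2*\mu=g^2*\nu$ for some probability measures $\mu,\nu$ on $\R^d$.
\end{theorem}

The proof uses three lemmas, which are established in Appendix \ref{app:regular}. The first says that the large zeros of $\La[f]$ stay away from those of $\La[f^2]$. It is modeled on the work of Kobayashi \cite{Kob} and Bianchi \cite{Bianchi}, who showed that the zeros of $\La[\ind_\Omega]$ encode the width of $\Omega$ and the ratio of its curvatures at opposite points.

\begin{lemma}\label{lem:zeros}
There are constants $R_0\ge1$ and $C_0$ such that the following hold for all $f\in\Fc$ and all $\theta$.
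\begin{itemize}
\item[(i)] For $k=1,2$ and $|z|\ge1$, $|\La[f^k](z\theta)|\lesssim|z|^{-k-1-\gamma}E_\theta(z)$. As $\lambda\to+\infty$,
\[
\La[f^k](\lambda\theta)\sim a_k(\theta)\lambda^{-k-1-\gamma}e^{\lambda H(\theta)},\qquad a_k=k!\,(2\pi)^\gamma p^k\kappa^{-1/2}.
\]
\item[(ii)] The function $z\mapsto\La[f](z\theta)$ has $w(\theta)\rho/\pi+O(1)$ zeros in $R_0\le|z|\le\rho$. Each of them satisfies
\[
|\re z|\le C_0,\qquad |\partial_z\La[f](z\theta)|\gtrsim|z|^{-2-\gamma},\qquad|\La[f^2](z\theta)|\gtrsim|z|^{-3-\gamma}.
\]
\item[(iii)] Every interval of length $C_0$ in $[R_0,\infty)$ contains a \emph{good radius} $\rho$, meaning that $|\La[f](z\theta)|\gtrsim\rho^{-2-\gamma}E_\theta(z)$ on $|z|=\rho$.
\end{itemize}
\end{lemma}

The second lemma is where the nonlinearity enters. It shows that any solution $(h,v)$ of the linear cross relation is obtained from $(f,f^2)$ by a multiplier $r$, and it measures how far $r$ is from obeying the product rule.

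\begin{lemma}\label{lem:symbol}
Let $f\in\Fc$. Let $h\in\Lb^2$ be real, nonzero and supported in $\Omega$, and suppose that $f^2*h=f*v$ for a compactly supported $v\in\Lb^1$. Then there is an integer $k$ with the following properties, in which constants may depend on $h$.
\begin{itemize}
\item[(i)] For large $|z|$, the ratio $r=\La[h]/\La[f]$ has an expansion $r(z\theta)=\sum_{j\le k}r_j(\theta)z^j$ with $r_k\not\equiv0$. Each $r_j$ is real and smooth on $\R^d\setminus\{0\}$, and $r_j(t\xi)=t^jr_j(\xi)$ for real $t\ne0$.
\item[(ii)] If $k\le-1$, then $\La[h^2](\lambda\theta)\lesssim\lambda^{2k-1}\La[f](\lambda\theta)$ for large $\lambda$.
\item[(iii)] For each $\theta$, as $\lambda\to+\infty$,
\[
\frac{\La[2fh-v](\lambda\theta)}{\La[f](\lambda\theta)}=
\begin{cases}
2p(\theta)(1-k)r_k(\theta)\lambda^{k-1}+o(\lambda^{k-1}),&k\ne1,\\[2pt]
p(\theta)\big[2r_0(\theta)-\tr\big(S_\theta\nabla^2r_1(\theta)\big)\big]\lambda^{-1}+o(\lambda^{-1}),&k=1.
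\end{cases}
\]
\end{itemize}
\end{lemma}

Hessians of functions that are homogeneous of degree one annihilate $\theta$, and we regard them as forms on $\theta^\perp$. The third lemma is a theorem of Han, Nadirashvili and Yuan \cite{HNY}, which extends a result of A.~D.~Alexandrov. It is the reason for the restriction $d\le3$.

\begin{lemma}\label{lem:linear}
Let $d\le3$, and let $u\in\Cb^2(\R^d\setminus\{0\})$ be odd and homogeneous of degree one. If $\tr(A_\theta\nabla^2u(\theta))=0$ for a continuous family of positive definite forms $A_\theta$ on $\theta^\perp$, then $u$ is linear.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
If the moments agree, then $\widehat W_{f,g}\widehat\mu=0$ by \eqref{eq:cross}. Since $\widehat\mu\neq0$ near the origin and $\widehat W_{f,g}$ is entire, $W_{f,g}=0$. So assume that $\La[f^2]\La[g]=\La[f]\La[g^2]$.

We first show that the domains are translates. By Lemma \ref{lem:zeros}(i),
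\begin{equation}\label{eq:slope}
\La[f^2](\lambda\theta)\big/\La[f](\lambda\theta)\sim2p(\theta)/\lambda ,
\end{equation}
so $p_f=p_g$. By Lemma \ref{lem:zeros}(ii), $\La[f](z\theta)$ and $\La[g](z\theta)$ have the same zeros in $|z|\ge R_0$, all simple. Counting them gives $w_f=w_g$, which means that $u=H_g-H_f$ is odd.

Consequently $E^g_\theta(z)=|e^{zu(\theta)}|E^f_\theta(z)$. The function $e^{-zu(\theta)}\La[g](z\theta)/\La[f](z\theta)$ is holomorphic for $|z|>R_0$ and uniformly bounded on the good circles of $f$. By the maximum principle it is bounded near infinity, so it has a limit there. Computing this limit as $z\to+\infty$ and as $z\to-\infty$ gives
\[
\kappa_f(\theta)/\kappa_g(\theta)=\kappa_f(-\theta)/\kappa_g(-\theta).
\]
Put $G_\theta=\int_0^1(\nabla^2(H_f+tu)(\theta))^{-1}dt$, a positive definite form on $\theta^\perp$. Differentiating $\log\det$ shows that $\log(\kappa_f/\kappa_g)(\theta)=\tr(G_\theta\nabla^2u(\theta))$. Since $\nabla^2u$ is odd, we obtain $\tr((G_\theta+G_{-\theta})\nabla^2u(\theta))=0$. By Lemma \ref{lem:linear}, $u$ is linear. After translating $g$ we have $\Omega_g=\Omega_f$.

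Suppose that $h=g-f\ne0$, and apply Lemma \ref{lem:symbol} with $v=g^2-f^2$. The two signals have the same $H,p,\kappa$, so $r(\lambda\theta)\to0$ for all $\theta$, and $k\le-1$. Now $2fh-v=-h^2$. By part (ii), the ratio in part (iii) is $O(\lambda^{2k-1})=o(\lambda^{k-1})$. Hence $r_k\equiv0$, a contradiction.
\end{proof}

\section{Unbiasing for diffeomorphism MRA}

This section makes Theorem \ref{thm:ident} quantitative. We first show that translations are the only solutions of the linearized equation.

\begin{lemma}\label{lem:kernel}
Let $f\in\Fc$, and let $h\in\Lb^2$ be real and supported in $\Omega$. If $f^2*h=2f*(fh)$, then $h=t\cdot\nabla f$ for some $t\in\R^d$.
\end{lemma}

\begin{proof}
Suppose $h\ne0$ and apply Lemma \ref{lem:symbol} with $v=2fh$. The ratio in part (iii) vanishes, so $k=1$ and $2r_0(\theta)=\tr(S_\theta\nabla^2r_1(\theta))$. As $r_0$ is even and $r_1$ is odd,
\[
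\tr\big((S_\theta+S_{-\theta})\nabla^2r_1(\theta)\big)=0 .
\]
By Lemma \ref{lem:linear}, $r_1(\xi)=-t\cdot\xi$ for some $t$. The function $h-t\cdot\nabla f$ solves the same equation, and its ratio $r(\xi)+t\cdot\xi$ has order at most zero. Every nonzero solution has order one, so $h=t\cdot\nabla f$.
\end{proof}

\begin{theorem}\label{thm:stable}
For all $f,g\in\Fc$ and $R\ge1$,
\[
\sup_{|\omega|\le R}|\widehat W_{f,g}(\omega)|\le R^{-4s}\quad\Longrightarrow\quad\dist(f,g)\lesssim R^{-s}.
\]
\end{theorem}

The order $R^{-s}$ is that of the error made by discarding the frequencies above $R$ from a function with $s$ derivatives.

\begin{proof}
Suppose the theorem fails. Then there are $f_n,g_n,R_n$ satisfying the hypothesis such that $\delta_n=\dist(f_n,g_n)$ obeys $\delta_nR_n^s\to\infty$. In particular $R_n\to\infty$. Pass to a subsequence along which $f_n\to f_\infty$ and $g_n\to g_\infty$ in $\Fc$. Then $W_{f_\infty,g_\infty}=0$, so $\delta_n\to0$ by Theorem \ref{thm:ident}.

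Replace $g_n$ by a translate closest to $f_n$, which does not change $|\widehat W_{f_n,g_n}|$. Along a further subsequence, both signals converge uniformly to $f_\infty$, their gradients converge in $\Lb^2$, and both domains converge to $\Omega_\infty$. Also replace $R_n$ by $\min(R_n,\delta_n^{-2/s})$. We now drop the index and write $f=F\ind_\Omega$, $g=G\ind_{\Omega'}$, $h=g-f$ and $W=W_{f,g}$. For large $n$,
\begin{equation}\label{eq:setup}
\|h\|_2=\delta,\qquad\langle h,\nabla g\rangle=0,\qquad\delta R^s\to\infty,\qquad R\le\delta^{-2/s},\qquad\sup_{\Bb_R}|\widehat W|\le\delta^4 .
\end{equation}
We show that $h/\delta$ has a nonzero weak limit, and that this contradicts Lemma \ref{lem:kernel}.

\medskip\noindent\textit{Step 1: a fixed fraction of $h$ lies at frequencies $o(R)$.}
The convex sets $U=\Omega\cap\Omega'$ contain a fixed ball, with center $x_0$ say, so they are uniformly Lipschitz domains. Since $\|G-F\|_{\Lb^2(U)}\le\delta$, the Gagliardo--Nirenberg inequalities give
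\[
\|G-F\|_{\Lb^\infty(U)}\lesssim\delta^{2s/(2s+d)}\le\delta^{3/4},\qquad\|G-F\|_{\Hb^1(U)}\lesssim\delta^{1-1/s}.
\]
Take $x\in\Omega\setminus\Omega'$, and let $x'\in U$ be the point where the segment $[x_0,x]$ meets $\partial\Omega'$. As $G(x')=0$, we have $|F(x')|\lesssim\delta^{3/4}$. The distance from $x'$ to $\partial\Omega$ is $o(1)$, so by Definition \ref{def:regular}(iii) it is comparable to $|F(x')|$. This distance is also $\gtrsim|x-x'|$, because $\Omega$ contains the convex hull of $x$ and the fixed ball. Thus $|x-x'|+|F(x)|\lesssim\delta^{3/4}$.

The same argument applies to $\Omega'\setminus\Omega$. Hence the symmetric difference has measure $O(\delta^{3/4})$, and $\|h\|_{\Lb^2(U^c)}\lesssim\delta^{9/8}$. Moreover, for large $n$ the support of $h$ lies within distance $1/R$ of $\Omega$.

Let $V$ be the Stein extension \cite{Stein} of $(G-F)|_U$. Then $\|V\|_2\lesssim\delta$, $\|V\|_{\Hb^1}\lesssim\delta^{1-1/s}$ and $\langle h,V\rangle=(1+o(1))\delta^2$. Put $Q=A\delta^{-1/s}$, so that $Q=o(R)$. The frequencies outside $\Bb_Q$ contribute $O(\delta^2/A)$ to $\langle h,V\rangle$. For a large constant $A$ we conclude that
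\begin{equation}\label{eq:lowmass}
\|\widehat h\|_{\Lb^2(\Bb_Q)}\gtrsim\delta .
\end{equation}

\noindent\textit{Step 2: bounded frequencies control those in $\Bb_Q$.}
Put $R_1=2(R_0+C_0)$ and
\[
\|h\|_*=\max_{\xi\in\C^d,\,|\xi|\le R_1}|\La[h](\xi)|,\qquad N(\theta)^2=\int_\R(1+|t|)^{2\gamma}|\widehat h(t\theta)|^2\,dt .
\]
Polar coordinates and the bound $\|\widehat h\|_\infty\lesssim\delta$ give $\int N(\theta)^2d\theta\lesssim\delta^2$. Fix $\theta$ with $N(\theta)<\infty$. The function $(1+z)^\gamma e^{-z(H(\theta)+1/R)}\La[h](z\theta)$ belongs to the Hardy space $H^2$ of the right half-plane, with norm $O(N(\theta))$. The pointwise bound for this space, applied to $\pm\theta$, yields
\begin{equation}\label{eq:hardy}
|\La[h](z\theta)|\lesssim N(\theta)\,|z|^{-\gamma}|\re z|^{-1/2}E_\theta(z),\qquad|z|\le R .
\end{equation}

Choose good radii $\rho_0\in[R_0,R_0+C_0]$ and $\rho\in[R/4,R/2]$. Let $z_i$ be the $O(R)$ zeros of $\La[f](z\theta)$ between the two circles. In either half-plane, the segment $[-iR,iR]$ has harmonic measure at least $1/2$ from any point with $|z|<R$. The two-constants theorem, applied to $e^{\mp Cz}\La[W](z\theta)$, therefore gives $|\La[W](z_i\theta)|\lesssim\delta^2$.

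At $z_i\theta$ we have $\La[h]=\La[g]=\La[W]/\La[f^2]$. By Lemma \ref{lem:zeros}(ii), the residue of $\La[h](z\theta)/\La[f](z\theta)$ at $z_i$ is thus $O(R^7\delta^2)$. Let $P$ be the sum of the principal parts at the $z_i$. Since $|\La[f](z\theta)/(z-z_i)|\lesssim E_\theta(z)$, we have
\[
|P(z)\La[f](z\theta)|\lesssim R^8\delta^2E_\theta(z)\quad\text{for all }z,\qquad |P|\lesssim R^{11}\delta^2\quad\text{on both circles}.
\]

The function $q(z)=\La[h](z\theta)/\La[f](z\theta)-P(z)$ is holomorphic on the closed annulus. Apply Cauchy's formula to $q(z)/z^2$, and use \eqref{eq:hardy} on the outer circle. For $R_1\le|z|\le\rho/2$ this gives
\[
|q(z)|\lesssim|z|\max_{|z'|=\rho_0}|q(z')|+\frac{|z|^2}{\rho^2}\int_0^{2\pi}|q(\rho e^{i\alpha})|\,d\alpha
\lesssim|z|\,\|h\|_*+|z|^2\big(R^{-1/2}N(\theta)+R^{11}\delta^2\big).
\]
Multiplying by $|\widehat f(t\theta)|\lesssim t^{-2-\gamma}$, we find for $R_1\le t\le Q$ that
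\[
|\widehat h(t\theta)|\lesssim t^{-1-\gamma}\|h\|_*+t^{-\gamma}R^{-1/2}N(\theta)+R^{11}\delta^2 .
\]
For $0\le t\le R_1$ the left side is at most $\|h\|_*$. Square, integrate against $t^{2\gamma}\,dt\,d\theta$, and use \eqref{eq:lowmass}:
\[
\delta^2\lesssim\|h\|_*^2+(Q/R)\delta^2+R^{25}\delta^4=\|h\|_*^2+o(\delta^2).
\]
The last step uses $R^{25}\le\delta^{-5/3}$. Hence $\|h\|_*\gtrsim\delta$.

\medskip\noindent\textit{Step 3: passing to the limit.}
Along a subsequence, $h/\delta$ converges weakly in $\Lb^2$ to some $h_\infty$ supported in $\Omega_\infty$. The Laplace transforms converge locally uniformly, so $h_\infty\ne0$ by Step 2. Dividing the identity $W=f^2*h-f*((f+g)h)$ by $\delta$ and using \eqref{eq:setup}, we obtain
\[
f_\infty^2*h_\infty=2f_\infty*(f_\infty h_\infty),\qquad\langle h_\infty,\nabla f_\infty\rangle=0 .
\]
By Lemma \ref{lem:kernel}, $h_\infty=0$. This is the desired contradiction.
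\end{proof}

The data control $W_{f,g}*\mu$, so the unknown factor $\mu$ must still be removed. We use a division estimate of Malgrange--Ehrenpreis type, proved in Appendix \ref{app:upper}.

\begin{lemma}\label{lem:divide}
Let $d\ge1$. If $W\in\Lb^1$ and the probability measure $\mu$ are supported in $\Bb_2$, then for all $\omega,\omega'\in\R^d$,
\[
|\widehat W(\omega)|\,|\widehat\mu(\omega')|^{4^d}\le e^{C|\omega-\omega'|}\,\|W*\mu\|_1 .
\]
\end{lemma}

\section{Noisy diffeomorphism MRA model}

We now add the noise. Section \ref{sec:est} defines the estimator, Section \ref{sec:minimax} bounds the minimax risk for regular signals, and Section \ref{sec:generic} treats generic signals.

\subsection{Moment estimation}\label{sec:est}

Put $b=\min(1,\sigma^4/M)^{1/(4d+2)}$. The following lemma is proved in Appendix \ref{app:upper}.

\begin{lemma}\label{lem:moments}
Assume Model \ref{mod:diff} with any $d$, or Model \ref{mod:tomo}. There are statistics $\widetilde m_1,\widetilde m_2$, of degree one and two in the $y_j$, such that
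\[
\E\sum_{k=1,2}\|\widetilde m_k-m_k\|_{\Lb^1(\Bb_3)}\lesssim b .
\]
The constant depends only on $d$, $B$ and the Lipschitz constant of $f$.
\end{lemma}

\begin{remark}
In Model \ref{mod:tomo} it matters that two moments are enough. Any two frequencies lie in a common central plane, so projections reveal the covariance of a random volume, as observed in \cite{KKS}. Three frequencies in general do not.
\end{remark}

For a signal $g$ and a probability measure $\nu$ on $\Bb_2$, define
\[
\operatorname{loss}(g,\nu)=\sum_{k=1,2}\|g^k*\nu-\widetilde m_k\|_{\Lb^1(\Bb_3)} .
\]
Let $(\widetilde f,\widetilde\mu)$ minimize the loss over $g\in\Fc$ and all such $\nu$, to within $b$. We choose it from a fixed countable dense set, so that it is measurable.

\subsection{Minimax results for regular signals}\label{sec:minimax}

Let $\mathcal R(M,\sigma)=\inf\sup\E\dist(\,\cdot\,,f)$ be the minimax risk. The infimum is over all estimators, and the supremum is over $f\in\Fc(s,B)$ and all laws of $\zeta$ allowed by the model. Put
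\[
L=\log\Big(e+\frac M{\sigma^4}\Big),\qquad K=2+\frac{L}{\log(e\sigma)} .
\]

\begin{theorem}\label{thm:main}
Let $d\le3$, $s\ge30$ and $B\ge B_0(s)$. Assume Model \ref{mod:diff}, or Model \ref{mod:tomo} if $d=3$. Then for all $M\ge1$ and $\sigma\ge1$,
\[
(L\log K)^{-s}\lesssim\mathcal R(M,\sigma)\lesssim L^{-s},
\]
and $\widetilde f$ attains the upper bound.

Suppose in addition that for some $\beta\ge1$, every $\omega\in\R^d$ is within distance $\beta$ of a point $\omega'$ with $|\widehat\mu(\omega')|\ge(2+|\omega|)^{-\beta}$. Then the same estimator satisfies $\E\dist(\widetilde f,f)\le C(\sigma^4/M)^a$, where $a>0$ and $C$ depend only on $s,B,\beta$.
\end{theorem}

The last hypothesis holds, for example, when $\mu$ is uniform on a box. The lower bound rests on the following lemma, proved in Appendix \ref{app:lower}.

\begin{lemma}\label{lem:lower}
Let $d,s,B,M,\sigma$ be as in Theorem \ref{thm:main}. There are $f_\pm\in\Fc$ with $\dist(f_+,f_-)\gtrsim(L\log K)^{-s}$, and admissible random diffeomorphisms $\zeta_\pm$ with smooth stationary displacement fields, such that in either model the laws $P_\pm$ of one observation satisfy $\chi^2(P_+,P_-)\le1/M$.
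\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound follows from Lemma \ref{lem:lower} by Le Cam's two-point method \cite[Theorem 2.2]{Tsy}.

Since $\dist$ is bounded on $\Fc$, we may assume for the upper bounds that $b$ is small. Let $W=W_{f,\widetilde f}$. We have $\operatorname{loss}(\widetilde f,\widetilde\mu)\le\operatorname{loss}(f,\mu)+b$, so \eqref{eq:cross} and Lemma \ref{lem:moments} give $\E\|W*\mu\|_1\lesssim b$. Thus $\|W*\mu\|_1\le\sqrt b$ outside an event of probability $O(\sqrt b)$.

When this holds, Lemma \ref{lem:divide} with $\omega'=0$ gives $|\widehat W|\le\sqrt b\,e^{CR}$ on $\Bb_R$. Take $R=c\log(1/b)\asymp L$ with $c$ small. Then $|\widehat W|\le b^{1/4}\le R^{-4s}$ on $\Bb_R$, and Theorem \ref{thm:stable} yields $\E\dist(\widetilde f,f)\lesssim L^{-s}+\sqrt b\lesssim L^{-s}$.

Under the additional hypothesis, Lemma \ref{lem:divide} gives $|\widehat W|\le C_\beta\sqrt b\,R^{64\beta}$ on $\Bb_R$. Theorem \ref{thm:stable} now applies with $R=c\,b^{-1/(8s+128\beta)}$, which gives the polynomial rate.
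\end{proof}

\begin{corollary}\label{cor:complexity}
Let $d,s,B$ and the model be as in Theorem \ref{thm:main}. If $M\le(e\sigma)^A$ for a fixed $A$, then $\mathcal R(M,\sigma)\asymp L^{-s}$, with constants depending also on $A$. For small $\delta$ and $\sigma\ge\exp(\delta^{-1/s})$, the least $M$ with $\mathcal R(M,\sigma)\le\delta$ satisfies
\[
\sigma^4\exp(c\,\delta^{-1/s})\le M\le\sigma^4\exp(C\delta^{-1/s}).
\]
The upper bound holds for all $\sigma\ge1$.
\end{corollary}

\begin{proof}
If $M\le(e\sigma)^A$, then $K$ is bounded. The upper bound on $M$ is immediate from Theorem \ref{thm:main}. If $M<\sigma^4\exp(c\delta^{-1/s})$ with $c\le1$, then $M\le\sigma^5$, so $\mathcal R\gtrsim(2+c\delta^{-1/s})^{-s}$. This forces $\mathcal R>\delta$ when $c$ and $\delta$ are small.
\end{proof}

\subsection{Results for generic signals}\label{sec:generic}

The conditions on the support and on the dimension can be dropped if one asks only for consistency at a generic signal. Let $d\ge1$, let $O\subset\Bb_1$ be a nonempty open set, and let $\mathcal X$ be the closure of $\Cb_c^\infty(O)$ in the $\Cb^1$ norm. Fix a sequence $(\vartheta_i)$ that is dense in the unit sphere. The next lemma is proved in Appendix \ref{app:generic}.

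\begin{lemma}\label{lem:generic}
Let $\mathcal G$ be the set of $f\in\mathcal X$ such that $\int f\ne0$ and, for each $i$, the functions $\La[f](z\vartheta_i)$ and $\La[f^2](z\vartheta_i)$ have no common zero $z\in\C$. Then $\mathcal G$ is a dense $G_\delta$ subset of $\mathcal X$.
\end{lemma}

\begin{theorem}\label{thm:generic}
Assume Model \ref{mod:diff} with any $d$, or Model \ref{mod:tomo}. There is an estimator $f^\star$ such that, for every $f\in\mathcal G$ with $\|\nabla f\|_\infty\le B$, we have $\E\dist(f^\star,f)\to0$ as $M/\sigma^4\to\infty$, uniformly over the law of $\zeta$.
\end{theorem}

\begin{proof}
Among the signals which fit the data, we select one whose transform has the fewest zeros. Let $\mathcal K$ be the compact set of $B$-Lipschitz functions supported in $\Bb_1$, and put
\[
J(g)=\sum_i2^{-i}\int_0^\infty e^{-\rho}\int_0^{2\pi}\log|\La[g](\rho e^{\sqrt{-1}\,\alpha}\vartheta_i)|\,\frac{d\alpha}{2\pi}\,d\rho .
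\]
The inner mean lies between $\log|\int g|$ and $C+\rho$. By Jensen's formula and dominated convergence, $J$ is continuous on $\{g\in\mathcal K:\int g\ne0\}$. Consider the pairs $(g,\nu)$ in a countable dense set with $g\in\mathcal K$ and $\operatorname{loss}(g,\nu)<\sqrt b$. Let $f^\star$ minimize $J$ among them to within $b$, and put $f^\star=0$ if this is impossible.

By Lemma \ref{lem:moments}, $\operatorname{loss}(f,\mu)<\sqrt b$ with probability $1-O(\sqrt b)$. On this event $J(f^\star)\le J(f)+b$, once $b$ is small. It suffices to show that any limit $g$ of such estimates as $b\to0$, with $\mu$ allowed to vary, is a translate of $f$.

Such a limit satisfies $\int g=\int f$ and $J(g)\le J(f)$. By \eqref{eq:cross} and Lemma \ref{lem:divide}, it also satisfies $W_{f,g}=0$. Since $f\in\mathcal G$, each $q_i(z)=\La[g](z\vartheta_i)/\La[f](z\vartheta_i)$ is entire, and $q_i(0)=1$. Jensen's formula would give $J(g)>J(f)$ if some $q_i$ had a zero. Hence $q_i(z)=e^{c_iz}$ by Hadamard's theorem. Differentiating at zero gives $c_i=t\cdot\vartheta_i$, where $t=\int x(g-f)\,dx/\int f$. By density, $\La[g](\xi)=e^{t\cdot\xi}\La[f](\xi)$, that is, $g=f(\cdot-t)$.
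\end{proof}

\section{Conclusion}

For regular signals in dimension at most three, homogeneous random diffeomorphisms of unknown law leave the sample complexity of MRA at order $\sigma^4$, even under tomographic projection along known uniform directions. Their cost appears in the dependence on the accuracy, which is exponential for the worst deformation laws.

Several questions remain. For $M$ superpolynomial in $\sigma$, the bounds of Theorem \ref{thm:main} differ by the factor $(\log K)^s$. Our estimators solve nonconvex problems, and we have not shown that they can be computed efficiently. We also do not treat unknown viewing directions, or inhomogeneous deformations such as a global dilation or a single flexible side chain.

\appendix

\section{Properties of regular signals}\label{app:regular}

This appendix proves the three lemmas used in Theorem \ref{thm:ident}. For fixed $\theta$ we write $\tau(x)=H(\theta)-\theta\cdot x$.

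\begin{proof}[Proof of Lemma \ref{lem:zeros}]
All estimates are uniform in $f$ and $\theta$. Let $A_k(\tau)$ be the integral of $f^k$ over the hyperplane $\{\tau(x)=\tau\}$, so that
\[
\La[f^k](z\theta)=e^{zH(\theta)}\int_0^{w(\theta)}A_k(\tau)e^{-z\tau}\,d\tau .
\]
Away from the endpoints, the hyperplanes meet $\partial\Omega$ transversally and $A_k$ is bounded in $\Cb^{12}$.

Near $x_\theta$, write $x=x_\theta-\tau\theta+y$ with $y\perp\theta$. Then $\Omega=\{\tau\ge q(y)\}$, where $q(0)=0$, $\nabla q(0)=0$ and $\nabla^2q(0)=S_\theta$. Also $F=(\tau-q(y))F_1$ with $F_1(x_\theta)=p(\theta)$. By the Morse lemma and a rescaling, for small $\tau$,
\[
A_k(\tau)=\tau^{k+\gamma}\int_{|\eta|^2\le2}\big(1-|\eta|^2/2\big)^kG_k(\tau,\sqrt\tau\,\eta)\,d\eta ,
\]
where $\eta\in\R^{d-1}$, $G_k\in\Cb^{26}$ and $G_k(0,0)=p^k\kappa^{-1/2}$. The integral is an even $\Cb^{26}$ function of $\sqrt\tau$, hence a $\Cb^{12}$ function of $\tau$. Its value at zero is $a_k(\theta)/\Gamma(\alpha_k)$, where $\alpha_k=k+1+\gamma\le4$.

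At this endpoint, subtract from $A_k$ the first five terms $c_j\tau^{k+\gamma+j}\chi(\tau)$ of its expansion, with $\chi$ a smooth cutoff supported in $\tau<w/2$. Do the same at the other endpoint. The remainder, extended by zero, is $\Cb^5$, so it contributes $O(|z|^{-5}E_\theta(z))$. For the subtracted terms we use the standard endpoint formula
\[
\int_0^\infty\chi(\tau)\tau^{\alpha-1}e^{-z\tau}d\tau=\Gamma(\alpha)z^{-\alpha}+O\big(|z|^{-5}\max(1,|e^{-zw/2}|)\big),\qquad|\arg z|\le\pi,\quad|z|\ge1 .
\]
It follows by integration by parts from the asymptotic expansion of the incomplete gamma function. Take $\arg z\in[0,\pi]$ and $\arg(-z)=\arg z-\pi$. Then
\begin{equation}\label{eq:asym}
\La[f^k](z\theta)=a_k(\theta)z^{-\alpha_k}e^{-zH(-\theta)}\Big[e^{zw}-b_k+O\big(|z|^{-1}(1+|e^{zw}|)\big)\Big],
\end{equation}
where $w=w(\theta)$ and $b_k=-e^{i\pi\alpha_k}a_k(-\theta)/a_k(\theta)$. The lower half-plane follows by conjugation. This proves (i).

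We have $|b_k|\asymp1$ and $w\asymp1$. The key point is that
\[
b_2/b_1=-p(-\theta)/p(\theta)<0,
\]
so $|b_1-b_2|\gtrsim1$. The solutions of $e^{zw}=b_1$ form a vertical progression with step $2\pi/w$ and bounded real part. Outside discs of a small fixed radius around them, $|e^{zw}-b_1|\gtrsim1+|e^{zw}|$. Choosing circles which avoid these discs proves (iii).

By Rouch\'e's theorem, each distant disc in the upper half-plane contains exactly one zero of $\La[f](z\theta)$, and there are no other distant zeros in that half-plane. At such a zero, $e^{zw}=b_1+O(1/|z|)$. Formula \eqref{eq:asym} with $k=2$ gives the lower bound for $\La[f^2]$. The case $k=1$, with Cauchy's estimate applied to the error term, gives the lower bound for the derivative. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:symbol}]
(i) We have $r=\La[h]/\La[f]=\La[v]/\La[f^2]$. By Lemma \ref{lem:zeros}(ii), the two denominators have no common zero $z\theta$ with $|z|\ge R_0$. Hence $r$ is holomorphic near each such point of $\C^d$. Its Laurent coefficients are
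\[
r_j(\xi)=\frac1{2\pi i}\oint r(z\xi)z^{-j-1}dz ,
\]
where the contour is any circle of radius larger than $R_0/|\xi|$. They are real, smooth and homogeneous as stated. On good circles $|r(z\theta)|\lesssim|z|^{2+\gamma}$, so $r_j=0$ for $j>3$. Not all $r_j$ vanish, because $h\ne0$.

Differentiating under the integral gives $|\partial^\alpha r_j(\theta)|\le C_\alpha(2R_0)^{-j}$. The series may therefore be differentiated term by term for large arguments. Thus both $r(\xi)$ and $r(-i\xi)$ are symbols of order $k$: their derivatives of order $\alpha$ are $O(|\xi|^{k-|\alpha|})$ for large real $\xi$.

(ii) On $\Omega$ we have $|f|\lesssim\tau$ and, by uniform convexity, $|x-x_\theta|^2\lesssim\tau$. The set $\Omega\cap\{\tau\le t\}$ therefore has measure $O(t^{1+\gamma})$. With Lemma \ref{lem:zeros}(i), this gives for each $a\ge0$ and large $\lambda$
\begin{equation}\label{eq:cap}
\int_\Omega\tau^ae^{\lambda\theta\cdot x}dx\lesssim\lambda^{1-a}\La[f](\lambda\theta).
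\end{equation}

Let $k\le-1$. Since $f$ is Lipschitz, its Littlewood--Paley piece at frequency $2^j$ is $O(2^{-j})$ in $\Lb^\infty$. As $\widehat h(\omega)=r(-i\omega)\widehat f(\omega)$ for large $\omega$, the corresponding piece of $h$ is $O(2^{-j(1-k)})$. Hence $h$ is continuous, and its difference of order $2-k$ with step $y$ is bounded by
\[
C\sum_{j\ge0}\min(1,2^j|y|)^{2-k}\,2^{-j(1-k)}\lesssim|y|^{1-k}.
\]
Take $x$ in the interior of $\Omega$ and $y=2\tau(x)\theta$. All the nodes $x+y,x+2y,\dots$ lie outside $\Omega$, so
\begin{equation}\label{eq:flat}
|h(x)|\lesssim\tau(x)^{1-k}.
\end{equation}
Now \eqref{eq:cap} with $a=2-2k$ proves (ii).

(iii) All transforms are evaluated at $\xi=\lambda\theta$. Let $T$ be the Taylor polynomial of $F$ at $x_\theta$ of degree $11$. On $\Omega$ we have $|F-T|\lesssim\tau^6$ and $|\nabla(F-T)|\lesssim\tau^5$. We claim that
\[
\La[(F-T)h]=o(\lambda^{k-2})\La[f].
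\]
For $k\le-1$ this follows from \eqref{eq:cap} and \eqref{eq:flat}. For $k\ge0$ the left side is $O(\lambda^{-6}e^{\lambda H(\theta)}\|h\|_1)=O(\lambda^{-3})\La[f]$, which also suffices.

Multiplication by $x$ corresponds to differentiation in $\xi$. Leibniz's rule therefore gives
\[
\La[Th]=T(\partial_\xi)\big(r\La[f]\big)=\sum_\alpha\frac{\partial^\alpha r}{\alpha!}\,\La[(\partial^\alpha T)f].
\]
We estimate the terms with \eqref{eq:cap}. Those with $|\alpha|\ge3$ are $O(\lambda^{k-3})\La[f]$. For $|\alpha|=2$ we have $\La[(\partial^\alpha T)f]=(\partial^\alpha F(x_\theta)+o(1))\La[f]$. For $|\alpha|\le1$, replacing $T$ by $F$ costs $O(\lambda^{k-6})\La[f]$.

Finally $Fh=fh$, $Ff=f^2$ and $2\La[f\nabla F]=\La[\nabla(f^2)]=-\xi\La[f^2]$. Subtracting $\La[v]=r\La[f^2]$, we arrive at
\[
\La[2fh-v]=(r-\xi\cdot\nabla r)\La[f^2]+\Big(\tr\big(\nabla^2r\,\nabla^2F(x_\theta)\big)+o(\lambda^{k-2})\Big)\La[f].
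\]
By homogeneity, $r-\xi\cdot\nabla r=\sum_j(1-j)r_j(\theta)\lambda^j$ and $\nabla^2r=\lambda^{k-2}\nabla^2r_k(\theta)+O(\lambda^{k-3})$. Both cases of (iii) now follow from \eqref{eq:slope} and the definition of $S_\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
For $d=1$, an odd homogeneous function of degree one is linear. For $d=2$ the space $\theta^\perp$ is a line, so $\nabla^2u=0$. For $d=3$ we use the main theorem of \cite{HNY}: a function in $W^{2,2}_{\mathrm{loc}}(\R^3)$ which is homogeneous of degree one and solves $\sum a_{ij}(x)\partial_i\partial_ju=0$ almost everywhere, with bounded, measurable, uniformly elliptic coefficients, is linear. Here $\nabla^2u=O(1/|x|)$ is locally square integrable, and we take $a(x)=A_\theta+\theta\theta^T$ with $\theta=x/|x|$.
\end{proof}

\section{Supporting results: upper bounds}\label{app:upper}

This appendix proves the division estimate and constructs the moment estimators.

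\begin{proof}[Proof of Lemma \ref{lem:divide}]
The case $\omega=\omega'$ is trivial, so let $\rho=|\omega-\omega'|>0$. Let $D\subset D'$ be the balls of $\C^d$ with centers $\omega,\omega'$ and radii $\rho,2\rho$. Their volumes have ratio $4^d$. The function $v=4\rho-\log|\widehat\mu|$ is nonnegative and superharmonic on $D'$, so its mean over $D$ is at most $4^dv(\omega')$. On $D$ we have $|\widehat W\widehat\mu|\le e^{4\rho}\|W*\mu\|_1$, that is, $\log|\widehat W|\le\log\|W*\mu\|_1+v$. Averaging the subharmonic function $\log|\widehat W|$ over $D$ proves the lemma with $C=4^{d+1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
If $b=1$, take $\widetilde m_k=0$. Otherwise fix a real, even Schwartz function $\phi$ with $\int\phi=1$ and $\widehat\phi$ supported in $\Bb_1$, and put $\phi_b=b^{-d}\phi(\cdot/b)$. The function $X=f\circ\zeta$ is Lipschitz and supported in $\Bb_3$, so $\|\phi_b*X-X\|_\infty\lesssim b$. From one observation $y$ we construct $Z_1,Z_2$ with
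\begin{equation}\label{eq:Z}
\E Z_k(x)=\E(\phi_b*X)(x)^k,\qquad\E|Z_k(x)|^2\lesssim\sigma^4b^{-4d}.
\end{equation}
Their sample means $\widetilde m_k$ then have expected error $O(b+\sigma^2b^{-2d}M^{-1/2})=O(b)$ at each $x$.

In Model \ref{mod:diff}, \eqref{eq:Z} holds for
\[
Z_1(x)=\int_{\Bb_4}\phi_b(x-x')y(x')\,dx',\qquad Z_2(x)=Z_1(x)^2-\sigma^2\int_{\Bb_4}\phi_b(x-x')^2\,dx' .
\]

In Model \ref{mod:tomo}, the Fourier slice theorem gives $\widehat y=\widehat X+\widehat\varepsilon$ on $\theta^\perp$. Put $k_x(\omega)=(2\pi)^{-3}\widehat\phi(b\omega)e^{i\omega\cdot x}$ and $c_\theta(\omega)=\int_{\theta^\perp\cap\Bb_4}e^{-i\omega\cdot x'}dx'$. Define
\begin{align*}
Z_1(x)&=2\int_{\theta^\perp}k_x(\omega)\widehat y(\omega)\,|\omega|\,d\omega,\\
Z_2(x)&=2\pi\int_{\theta^\perp}\int_{\theta^\perp}k_x(\omega)k_x(\omega')\big[\widehat y(\omega)\widehat y(\omega')-\sigma^2c_\theta(\omega+\omega')\big]\,|\omega\times\omega'|\,d\omega\,d\omega' .
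\end{align*}
Given $X$ and $\theta$, the bracket has mean $\widehat X(\omega)\widehat X(\omega')$ and second moment $O(\sigma^4)$. This gives the bound in \eqref{eq:Z}. The means follow from the linear Blaschke--Petkantschin formulas \cite[Section 7.2]{SW}, which state that for uniform $\theta$,
\[
2\,\E\int_{\theta^\perp}\Phi\,|\omega|\,d\omega=\int_{\R^3}\Phi,\qquad
2\pi\,\E\int_{\theta^\perp}\int_{\theta^\perp}\Psi\,|\omega\times\omega'|\,d\omega\,d\omega'=\int_{\R^3}\int_{\R^3}\Psi .\qedhere
\]
\end{proof}

\section{Supporting results: lower bound}\label{app:lower}

This appendix proves Lemma \ref{lem:lower}. The two signals differ by a small oscillation. A stationary field nearly hides its sign from the low order moments, and a random translation makes the two means exactly equal.

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Put $n=3\lceil C_1L\rceil$ and $m=\lceil C_1K\rceil\le n$, with $C_1\ge s$ to be chosen at the end. Until then, constants do not depend on $C_1$. Let $a>0$ be a small absolute constant.

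\medskip\noindent\textit{Step 1: the signals.}
We use the Denjoy--Carleman construction \cite[Section 1.3]{Hor}. Let $\Lambda=2a^{-1}\log(1+m)$ and $a_i=\Lambda^{-1}(i+n/m)^{-1}$, so that $\sum_{i=1}^na_i\le a/2$. Convolve a smooth even density on $[-a/2,a/2]$ with the uniform densities on $[-a_i,a_i]$, $1\le i\le n$. The result is a smooth even density $\varphi$ on $[-a,a]$. Put $\psi=\ind_{[-2a,2a]}*\varphi$ and $q=1+n/m$. Differentiating each of the first $j$ uniform factors once gives
\[
\|\varphi^{(j)}\|_1,\ \|\psi^{(j)}\|_\infty\le\Lambda^j(q)_j,\qquad0\le j\le n,
\]
where $(q)_j=q(q+1)\cdots(q+j-1)$.

Consider the product of $\varphi$ with $j\le m$ translates of $\psi$. By Leibniz's rule and Vandermonde's identity, its $n$th derivative has $\Lb^1$ norm at most $\Lambda^n((j+1)q)_n\le(5n\Lambda)^n$. Its Fourier transform is therefore at most $e^{-n}$ at all frequencies of modulus at least $N=5en\Lambda$.

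Let $f_0$ be a fixed nonnegative regular signal with domain $\Bb_1$, equal to $1$ on $\Bb_{1/2}$. Let $\chi$ be a fixed smooth cutoff with values in $[0,1]$, supported in $[-3a,3a]^{d-1}$. Define
\[
h(x)=\delta\,\psi(x_1)\chi(x_2,\dots,x_d)\sin(Nx_1),\qquad\delta=cN^{-s},\qquad f_\pm=f_0\pm h .
\]
For small $c$ the derivatives of $h$ up to order $s$ are at most $1$. Thus $f_\pm\ge0$, and $f_\pm\in\Fc$ when $B\ge B_0(s)$. Also $\int h=0$ and $\|h\|_2\asymp\delta$.

A product of an odd number of sines of frequency $N$ contains only odd multiples of $N$, with coefficients of total modulus at most one. Hence, for odd $j\le m$ and all points $x^{(1)},\dots,x^{(j)}\in\R^d$,
\begin{equation}\label{eq:osc}
\Big|\int\varphi(t)\prod_{i=1}^jh(x^{(i)}+te_1)\,dt\Big|\le e^{-n}.
\end{equation}

We claim that $\dist(f_+,f_-)\ge\|h\|_2$ if $c$ is small. Since $\|f_0(\cdot+t)-f_0\|_2\gtrsim\min(|t|,1)$, it suffices to consider shifts $|t|\le C\delta$. For these, $f_0(\cdot+t)=f_0$ on the support of $h$, and $\|h(\cdot+t)-h\|_2\le C'N\delta^2\le\|h\|_2$. Therefore $\langle f_+(\cdot+t)-f_-,h\rangle\ge\|h\|_2^2$, which proves the claim.

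\medskip\noindent\textit{Step 2: the diffeomorphisms.}
Let $\ell=1/16$. Fix a smooth $\Phi$ with values in $[0,1]$, equal to $1$ on $[-2,2]^d$ and supported in $[-3,3]^d$. Take independent random variables as follows: $U$ is uniform on $[0,\ell]^d$; $t_*$ and $t_\iota$, $\iota\in\mathbb Z^d$, have density $\varphi$; and $V_\pm$ has density $f_\mp/\int f_0$. Put
\[
v(x)=e_1\sum_\iota t_\iota\,\Phi\Big(\frac{x-U}\ell-\iota\Big),\qquad T_\pm=V_\pm+t_*e_1,\qquad\zeta_\pm(x)=x+v(x)-T_\pm .
\]
The field $v$ is smooth and stationary. We choose $a$ so that $|v|+3a\le\ell$ and $\|Dv\|\le1/2$. Then $\zeta_\pm$ are admissible diffeomorphisms.

Let $X_\pm=f_\pm\circ\zeta_\pm$. By \eqref{eq:moments}, $\E X_\pm$ is the convolution of $f_\pm*f_\mp$ with a measure that does not depend on the sign. Thus $\E X_+=\E X_-$.

\medskip\noindent\textit{Step 3: higher moments.}
We claim that the moment tensors satisfy, in Hilbert--Schmidt norm,
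\begin{equation}\label{eq:tensor}
\|\E X_+^{\otimes k}-\E X_-^{\otimes k}\|\le C^ke^{-n},\qquad1\le k\le m .
\end{equation}
By \eqref{eq:osc} with $j=1$, the laws of $T_+$ and $T_-$ differ by $O(e^{-n})$ in total variation. In proving \eqref{eq:tensor} we may therefore use the same $T=T_+$ and $\zeta=\zeta_+$ for both signs.

Given $U$ and $T$, choose $\iota_0$ with $|(T-U)/\ell-\iota_0|_\infty\le1/2$. Condition also on all the $t_\iota$ except $t=t_{\iota_0}$. On the support of the bump with index $\iota_0$ we have $|\zeta(x)|\le8\ell=1/2$, so $f_0\circ\zeta$ does not depend on $t$.

The function $h\circ\zeta$ vanishes outside the cube $|x-T|_\infty\le\ell$. On this cube the bump equals one, so $\zeta(x)=\zeta_0(x)+te_1$ with $\zeta_0$ independent of $t$. In the expansion of
\[
\prod_{i=1}^k(f_0+h)(\zeta(x^{(i)}))-\prod_{i=1}^k(f_0-h)(\zeta(x^{(i)})),
\]
every surviving term has an odd number of factors $h$. Integrating in $t$ and using \eqref{eq:osc} proves \eqref{eq:tensor}.

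\medskip\noindent\textit{Step 4: the divergence.}
We use the moment expansion of the $\chi^2$ divergence, as in \cite{BNR}. Subtract the common mean from the observation, and put $Y_\pm=X_\pm-\E X_\pm$. The likelihood ratios with respect to pure noise are
\[
p_\pm(y)=\E\exp\big(\sigma^{-2}\langle Y_\pm,y\rangle-\tfrac12\sigma^{-2}\|Y_\pm\|_2^2\big).
\]
By Jensen's inequality $p_-\gtrsim1$. With $\E_0$ denoting expectation under pure noise, a Gaussian integration gives
\[
\chi^2(P_+,P_-)\lesssim\E_0(p_+-p_-)^2=\sum_{k\ge2}\frac{\|\E Y_+^{\otimes k}-\E Y_-^{\otimes k}\|^2}{\sigma^{2k}k!}.
\]
The norms on the right are at most $C^k$ for all $k$. For $k\le m$ they are at most $C^ke^{-n}$, by \eqref{eq:tensor} and the binomial expansion. Hence
\[
\chi^2(P_+,P_-)\lesssim\sigma^{-4}\big(e^{-2n}+(e\sigma)^{-2(m-1)}\big)\lesssim\sigma^{-4}e^{-2C_1L}.
\]
In Model \ref{mod:tomo} the same computation applies conditionally on $\theta$, because $\Pi_\theta$ has norm at most $3$ on $\Lb^2(\Bb_4)$.

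Since $M/\sigma^4\le e^L$ and $L\ge1$, a large constant $C_1$ gives $\chi^2(P_+,P_-)\le1/M$. With $C_1$ fixed, $N\lesssim L\log K$, and so $\dist(f_+,f_-)\gtrsim(L\log K)^{-s}$.
\end{proof}

\section{Supporting results: generic signals}\label{app:generic}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
The condition $\int f\ne0$ is open and dense. Fix $\theta$ and a compact set $I$ contained either in $\R$ or in $\C\setminus\R$. Put $n=1$ in the first case and $n=2$ in the second. The signals for which the two transforms have a common zero in $I$ form a closed set. Countably many sets $I$ cover $\C$, so by Baire's theorem it suffices to show that no $f_0\ne0$ is an interior point of this set.

For $z\in I$, consider the derivative at $f_0$ of the map $f\mapsto(\La[f](z\theta),\La[f^2](z\theta))$. Its real rank is $\dim(V+f_0V)$, where $V$ is the $n$-dimensional real span of $\re e^{z\theta\cdot x}$ and $\im e^{z\theta\cdot x}$ on $O$. If $f_0V\subset V$, then by the Cayley--Hamilton theorem $f_0$ would take at most two values on $O$. This is impossible for a nonzero continuous function which vanishes outside $O$. So the rank is at least $n+1$.

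By compactness of $I$, there is a finite-dimensional subspace $\mathcal E\subset\mathcal X$ on which the rank is at least $n+1$ for all $z\in I$ and all $f\in f_0+\mathcal E$ near $f_0$. The corresponding pairs $(f,z)$ at which both transforms vanish lie locally in submanifolds of dimension $\dim\mathcal E+n-(n+1)$. Their projection to $f_0+\mathcal E$ has measure zero, as required.
\end{proof}

\end{document}
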